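\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}

\title{All-or-Nothing Remedies Let a Bayesian Common Law Learn\\ without Compulsion or Subsidies}
\author{Claude}
\date{Autonomous unpublished manuscript}

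\begin{document}
\maketitle

\begin{abstract}
Hartline, Linna, Shan, and Tang model the common law as a learning algorithm and find that it stops learning unless parties are compelled or paid to go to court. This paper shows that, in a Bayesian version of their model, the answer depends on the shape of the remedy. Courts learn a bounded standard of conduct from evidence with Gaussian noise, the conduct of defendants has a density bounded above and below, and parties go to court only for their own expected gain. Suppose the remedy jumps at the standard by more than twice the cost of going to court. Then, for every prior and every distribution of i.i.d.\ cases, the expected total of squared error and court costs is within a constant factor of that under the best schedule of compulsion fixed in advance. The factor does not depend on the prior, the cases, or the horizon. For an arbitrary fixed sequence of cases, the loss per case is at most a constant times the square root of the loss per case under any intervention, and this exponent is best possible. The threshold is sharp: if the jump is less than twice the cost, there are priors under which nothing is ever learned.
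\end{abstract}

\section{Introduction}

A court learns the law only from the cases that reach it, and the parties who decide whether a case reaches it ignore the value of the precedent to everyone else. \citet{HLST22} turn this observation into a learning problem. In their model the award varies continuously with the court's estimate of the law. As the estimate improves, less money rides on each trial. Eventually no trial is worth its cost, and the remaining error is permanent. They restore learning by compelling or subsidizing trials, and obtain regret of order $1/\sqrt T$ over $T$ cases. This paper asks when the parties will do that work on their own.

Much of the common law does not vary continuously. A defendant who just misses the standard of care pays in full, and one who just meets it pays nothing. Under such a remedy the stakes of a close case stay large however precise the law becomes. Only the share of cases that are close shrinks. If the standard has posterior variance $v$, one more piece of noisy evidence moves it by about $v$. The share of defendants for whom a trial could reverse the outcome is therefore about $v$, which is also the expected squared error of the standard. Private spending on trials tracks the social loss from error, although no party cares about that loss. We prove that this balance is enough for efficient learning, whatever the structure of the law.

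We keep the evidence model and the loss function of \citet{HLST22} and make three changes. The legal rule is drawn from a common prior, and the court applies its posterior mean. Parties act on their expected gain from trial, in place of an error bound. Finally, the payment is a monotone function, the \emph{remedy}, of the amount by which the defendant's conduct exceeds the standard. Conduct has a density bounded above and below, and court costs are bounded away from zero. The first two changes do not rescue learning: with a continuous remedy their negative result reappears (Theorem~\ref{thm:fail}).

Our main result concerns a remedy that jumps by more than twice the largest cost of going to court. Let the cases be i.i.d., and let $\eps(n)$ be the smallest mean squared error achievable from trials of $n$ random cases. With no compulsion and no subsidy,
\[
\E[\text{total squared error}+\text{total court costs}]\;\le\; C\cdot\min_{n\ge0}\{\,n+T\eps(n)\,\}
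\]
(Theorems~\ref{thm:jump} and~\ref{thm:main}). The constant depends only on the noise level, the range of costs, the jump, and the bounds on the conduct density. The prior is arbitrary, and no assumption is made on its dimension, smoothness, or shape. Up to a constant, the right side is the loss of a planner who knows the prior, the case distribution, and the horizon, and who fixes the best schedule of compelled trials in advance. The same bound holds simultaneously for every group of cases, against a planner who spends all trials on that group. For linear rules with $k$ features the regret is $O(\sqrt{k/T})$, and no compelling algorithm does better in the worst case. The factor of two in the condition on the jump cannot be lowered.

\citet{HLST22} close by asking about cases that are not identically distributed. For any fixed sequence of cases, we show that voluntary litigation is within a constant factor of compulsion at the best fixed rate. Its regret is also at most a constant times the square root of the regret of \emph{any} intervention (Corollary~\ref{cor:arbitrary}). So if some scheme of compulsion or subsidy makes the error vanish, the error vanishes without it. The square root cannot be improved, because a planner can pick test cases.

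The upper bounds above allow the parties to preview the evidence privately, so that the tried cases are a biased sample, provided that the court also draws inferences from settlements. They hold as well when trials arise from divergent expectations in the manner of \citet{PK84}. They are averages over the prior. For a compact class of rules and parties without private information, we show that a suitably chosen prior gives the guarantee for every rule in the class (Theorem~\ref{thm:every}).

\paragraph{Related Works}
The thesis that selective litigation improves the common law goes back to \citet{Rubin77} and \citet{Priest77}, who argue that inefficient rules are challenged more often. \citet{GS07} find that convergence to efficient rules is exceptional when judges are biased. In \citet{BM12} a forward-looking court learns at a cost, and some inefficient rules survive. That close cases are the ones tried is the insight of \citet{PK84}, made rigorous by \citet{LK16} for a fixed standard. \citet{Spo21} uses simulations to compare settlement rates under continuous and discontinuous burdens of proof. \citet{DSBC25} study a litigator who chooses cases to steer a learning court. We know of no earlier work that derives a learning rate from the discontinuity of the remedy.

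In our model the parties end up running a selective sampling algorithm. Querying where the posterior is uncertain is an old idea \citep{FSST97}. Query probabilities based on the variance of an exponentially weighted forecaster appear in \citet{HZC22} and \citet{CHE23}, where they preserve worst-case regret bounds. For Gaussian linear models they amount to online leverage score sampling \citep{CMP16}. \citet{Mus26} bounds the approximation ratio of greedy design in Bayesian linear regression. We are not aware of an earlier constant-factor comparison, valid for every prior, between sampling in proportion to posterior variance and the best passive sample size. Our proof of it uses the PAC-Bayesian inequality for Gibbs estimators \citep{Zha06} and the idea of localizing its reference measure \citep{Cat07}. The new steps are to take as reference measure a simulation of the planner, run on the current law, and to charge the remaining error to cases that have seen little litigation. The proof for arbitrary sequences is more standard. It combines exponential weights with information-ratio and rate-distortion reasoning, as in \citet{RV16} and \citet{DV18}.

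\paragraph{Organization}
Section~\ref{s:model} sets up the model. Section~\ref{s:small} shows that learning fails when the jump is small, and Section~\ref{s:large} describes litigation when it is large. Section~\ref{s:main} proves the main theorem. Section~\ref{s:arbitrary} treats arbitrary sequences of cases, and Section~\ref{s:every} gives the guarantee for every rule.

\section{Model}\label{s:model}

This section describes what courts observe, how they decide, and why parties come to them.

\paragraph{Court Information}
Let $\calX$ be a space of case features. The rule $f:\calX\to[0,1]$ gives the socially preferred standard of conduct for each kind of case. It is drawn from a prior $\pi$ shared by the court and the parties. All spaces are standard Borel, and $f(x)$ is jointly measurable in $(f,x)$. The cases $x_1,\dots,x_T$ are either fixed in advance or drawn i.i.d.\ from a distribution $P$, independently of $f$. The evidence in case $t$ is $y_t=f(x_t)+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. We write $g_z$ for the density of $\mathcal N(z,\sigma^2)$.

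Case $t$ also has a level of conduct $u_t\in\R$, such as the speed at which the defendant drove. Let $d_t=1$ if the case goes to court and $d_t=0$ if it settles. The public record before case $t$ is $H_t=(x_s,u_s,d_s,d_sy_s)_{s<t}$, so the evidence is revealed only at trial. Given $(H_t,x_t)$, the conduct $u_t$ is independent of $(f,\eta_t)$. Its density may depend on $(H_t,x_t)$, so defendants may react to the law. The density is at most $\Lambda$ everywhere and at least $1/\Lambda$ on $[0,1]$.

The parties may know something about the evidence, but nothing further about the rule. Formally, given $(f,H_t,x_t,u_t,y_t)$, the case goes to court with probability $w_t(u_t,y_t)$, where the function $w_t$ is determined by $(H_t,x_t)$.

\paragraph{Decision Learning Algorithm}
The current standard and its variance are
\[
m_t(x)=\E[f(x)\mid H_t],\qquad v_t(x)=\Var(f(x)\mid H_t).
\]
A settled case is governed by $\hat m_t=m_t(x_t)$. A tried case is governed by $\hat m_t=\mu_t(y_t)$, where $\mu_t(y)=\E[f(x_t)\mid H_t,x_t,y_t=y]$. This equals $m_{t+1}(x_t)$, because the factor $w_t(u_t,y_t)$ cancels in Bayes' rule. The court makes no attempt to explore. If $w_t$ does not depend on the evidence, settlements are uninformative and the court learns from trials alone.

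The next lemma says that one trial moves the standard by an amount comparable to its variance.

\begin{lemma}\label{lem:move}
Let $F\in[0,1]$ have mean $m$ and variance $v$. Let $y=F+\eta$ with independent $\eta\sim\mathcal N(0,\sigma^2)$, and let $\mu(y)=\E[F\mid y]$. For $r\ge0$ put $b(r)=\exp(-(1+r)^2/2\sigma^2)$. Then:
\begin{enumerate}[(i)]
\item $\E|\mu(y)-m|\le v/\sigma$;
\item $\sigma^2\mu'(y)=\Var(F\mid y)$ for all $y$, and this is at least $b(r)v$ for $y\in[-r,1+r]$;
\item $\E\Var(F\mid y)\ge\gamma v$, where $\gamma=b(\sigma)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar g=\E g_F$ be the density of $y$. We have $(\mu(y)-m)\bar g(y)=\E[(F-m)(g_F(y)-g_m(y))]$ and $\int|g_z-g_m|\le|z-m|/\sigma$. Integrating over $y$ gives (i). The identity in (ii) is classical and follows by differentiating Bayes' rule. For $y\in[-r,1+r]$ and $z\in[0,1]$ we have $g_z(y)/\bar g(y)\ge b(r)$. Hence $\Var(F\mid y)\ge b(r)\int(z-\mu(y))^2\,\Pr[F\in dz]\ge b(r)v$. Part (iii) follows because $\Pr[|\eta|\le\sigma]\ge1/2$.
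\end{proof}

\paragraph{Remedies, Costs, and Incentives}
A remedy is a nondecreasing function $\varphi:\R\to[0,1]$. The defendant pays the plaintiff $\varphi(u_t-\hat m_t)$. Let $J$ be the size of the largest jump of $\varphi$, which we take to be at $0$, so that $J=\varphi(0+)-\varphi(0-)$. A continuous remedy has $J=0$. The \emph{all-or-nothing} remedy $\varphi(z)=\one\{z>0\}$ has $J=1$. A trial changes the payment by
\[
\Delta_t=\varphi(u_t-\mu_t(y_t))-\varphi(u_t-m_t(x_t)).
\]
Going to court costs $c_t\in[\cmin,\cmax]$, where $0<\cmin\le\cmax<1$ and $c_t$ is any function of $(H_t,x_t)$. We consider two kinds of behavior.

\begin{definition}[Optional appearance]
Both parties see a signal $\xi_t$, generated from $(H_t,x_t,u_t,y_t)$ in an arbitrary, publicly known way. Either party can force a trial by paying $c_t$. Thus $d_t=1$ exactly when $|\E[\Delta_t\mid H_t,x_t,u_t,\xi_t]|\ge c_t$. We say there are \emph{no signals} if $\xi_t$ is constant.
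\end{definition}

\begin{definition}[Divergent expectations]
The remedy is all-or-nothing. Each party sees $y_t$ plus its own independent $\mathcal N(0,\tau^2)$ noise, with $\tau>0$. From this signal and $(H_t,x_t,u_t)$ it computes the probability that a trial would find liability. The case goes to court exactly when the plaintiff's probability exceeds the defendant's by at least $c_t$.
\end{definition}

\paragraph{Regret}
The loss on case $t$ and the regret are
\[
\ell_t=(\hat m_t-f(x_t))^2+c_td_t,\qquad R_T=\frac1T\,\E\sum_{t=1}^T\ell_t,
\]
where the expectation includes the draw of $f$. Unlike \citet{HLST22}, we subtract no offline benchmark. The squared error is that of the standard, and it has a direct welfare meaning. If a wrong verdict costs society $|u-f(x)|$ and $u$ is uniform on $[0,1]$, then a standard $m$ has expected cost $(m-f(x))^2/2$.

Given $(H_t,x_t,u_t,y_t,d_t)$, the mean of $f(x_t)$ is $\mu_t(y_t)$. So $\hat m_t$ is at least as accurate as $m_t(x_t)$ and at most as accurate as $\mu_t(y_t)$. By Lemma~\ref{lem:move}(iii),
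\begin{equation}\label{eq:error}
\gamma\,v_t(x_t)\le\E[(\hat m_t-f(x_t))^2\mid H_t,x_t]\le v_t(x_t).
\end{equation}

We compare with planners who bear the same loss and may apply any standards they like. A \emph{compelling algorithm} $\Pi$ chooses each $d_t$ itself and sees $y_t$ only if $d_t=1$. It is a \emph{schedule} if $(d_1,\dots,d_T)$ is independent of the rule, the cases, and the evidence. The explore-then-commit and dynamic compelling algorithms of \citet{HLST22} are schedules. More generally, an \emph{intervention} is any procedure whose standard for case $t$ depends on $f$ only through $y_1,\dots,y_t$. This includes every compelling algorithm and every scheme of subsidies. We write $R_T^\Pi$ for the regret of $\Pi$.

\section{Optional Court Appearances with a Small Jump}\label{s:small}

In this section the jump is small compared with the cost of going to court, and learning fails. Part~(a) is the counterpart of the negative result of \citet{HLST22} and covers every continuous remedy. Part~(b) locates the threshold.

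\begin{theorem}\label{thm:fail}
Suppose there is one kind of case, appearance is optional, and there are no signals.
\begin{enumerate}[(a)]
\item If $J<\cmin$, then $\inf_TR_T>0$ for every prior that is not a point mass.
\item If $J<2\cmin$, then there is a prior under which no case goes to court and $R_T$ is a positive constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $j(\delta)=\sup_z(\varphi(z+\delta)-\varphi(z))$. Since $\varphi$ is bounded and monotone, $j(\delta)\to J$ as $\delta\to0$.

(a) Choose $\delta>0$ with $j(\delta)<\cmin$. By Lemma~\ref{lem:move}(i) and Markov's inequality, the expected gain from trial is at most $j(\delta)+v_t/(\sigma\delta)$. So once $v_t$ falls below $\sigma\delta(\cmin-j(\delta))$, no case goes to court and the posterior never changes again. Each $v_t$ is positive, because the posterior has a positive density with respect to the prior. Hence $\inf_tv_t>0$ almost surely, and \eqref{eq:error} gives $R_T\ge\gamma\,\E\inf_tv_t>0$.

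(b) Choose $\delta\in(0,1/2]$ with $j(\delta)<2\cmin$, and let $f$ be uniform on $[\frac12-\delta,\frac12+\delta]$. Then $\mu_1(y_1)-m_1$ is symmetric and at most $\delta$ in absolute value. Each party gains with probability at most $1/2$ and gains at most $j(\delta)$. So the first case settles, the posterior is unchanged, and the same is true of every later case. The regret is $\delta^2/3$.
\end{proof}

\section{Optional Court Appearances with a Large Jump}\label{s:large}

In this section we show that a large jump makes the rate of trials proportional to the variance of the standard. The following property is all that our upper bounds use about the parties.

\begin{definition}[Responsive litigation]
Litigation is \emph{responsive}, with constants $A,\kappa,\theta>0$, if the following hold for every $t$, conditionally on $(H_t,x_t)$.
\begin{enumerate}[(R1)]
\item $\Pr[d_t=1]\le A\,v_t(x_t)$.
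\item There is an interval $W$, determined by $(H_t,x_t)$, such that $\Pr[u_t\in W]\ge\kappa\,v_t(x_t)$ and $\Pr[d_t=1\mid u_t=u]\ge\theta$ for all $u\in W$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:jump}
\begin{enumerate}[(a)]
\item Under optional appearance with $J>2\cmax$ and arbitrary signals, litigation is responsive. The constants depend only on $\sigma$, $\Lambda$, $\cmin$, and $J-2\cmax$.
\item Under divergent expectations, litigation is responsive. The constants depend only on $\sigma$, $\tau$, $\Lambda$, $\cmin$, and $\cmax$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition on $(H_t,x_t)$ and drop the index $t$. Write $m$ and $v$ for the mean and variance of $f(x)$.

\emph{Property (R1).} In both models $\Pr[d=1\mid u]\le\E[|\Delta|\mid u]/\cmin$. In (a) this is Markov's inequality. In (b), let $p$ be the probability that a trial finds liability, given $u$. Each party's probability has mean $p$. A trial requires the plaintiff's to be at least $\cmin$ and the defendant's to be at most $1-\cmin$. So $\Pr[d=1\mid u]\le\min\{p,1-p\}/\cmin$, while $\E[|\Delta|\mid u]$ is $p$ or $1-p$.

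Since $\varphi$ is monotone with values in $[0,1]$, we have $\int|\varphi(u-z)-\varphi(u-z')|\,du\le|z-z'|$. Lemma~\ref{lem:move}(i) now gives $\Pr[d=1]\le\Lambda v/(\sigma\cmin)$.

\emph{Property (R2) in (a).} We may assume $v>0$. Put $\theta=(J/2-\cmax)/3$, choose $r$ with $\Pr[|\eta|>r]\le\theta$, and let $h=v\cdot\min\{1,\theta b(r)/\sigma\}$. Let $I$ be a closed interval of length $h$. By Lemma~\ref{lem:move}(ii), the set of $y\in[-r,1+r]$ with $\mu(y)\in I$ has length at most $\theta\sigma$. The density of $y$ is at most $1/\sigma$, so $\Pr[\mu(y)\in I]\le2\theta$.

Let $\psi(u)=\E\,\varphi(u-\mu(y))$ be the expected payment at trial. Let $\nu$ be the Stieltjes measure of $\varphi$, which has mass at most $1$. For every $u$,
\[
0\le\psi(u+h)-\psi(u)\le\int\Pr\big[\mu(y)\in[u-z,\,u-z+h]\big]\,\nu(dz)\le2\theta .
\]
Thus the expected payment at trial changes slowly near $m$, while the settlement $\varphi(u-m)$ jumps there. If $\psi(m)\le(\varphi(0-)+\varphi(0+))/2$, take $W=(m,m+h)$. For $u\in W$ the defendant's expected gain is
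\[
\varphi(u-m)-\psi(u)\ge\varphi(0+)-\psi(m)-2\theta\ge J/2-2\theta=\cmax+\theta .
\]
Otherwise take $W=(m-h,m)$, where the plaintiff's expected gain satisfies the same bound. In either case, for $u\in W$,
\[
\cmax+\theta\le|\E[\Delta\mid u]|\le\E\big[\,|\E[\Delta\mid u,\xi]|\;\big|\;u\big]\le\cmax+\Pr[d=1\mid u].
\]
Finally, $h\le v\le m(1-m)$, so $W\subseteq[0,1]$ and $\Pr[u\in W]\ge h/\Lambda$.

\emph{Property (R2) in (b).} Take $W=(\mu(0),\mu(1))\subseteq[0,1]$. It has length at least $b(0)v/\sigma^2$. For $u\in W$, a trial finds liability if $y<0$ and does not if $y>1$. Given a signal $\xi$, the law of $y$ is a mixture of Gaussians with variance $\sigma^2\tau^2/(\sigma^2+\tau^2)$ and means $(\tau^2z+\sigma^2\xi)/(\sigma^2+\tau^2)$, where $z\in[0,1]$. So there is a number $L=L(\sigma,\tau,\cmax)$ such that a signal below $-L$ gives liability a probability of at least $(1+\cmax)/2$, and a signal above $L$ gives it a probability of at most $(1-\cmax)/2$. The case goes to court if the plaintiff's signal is below $-L$ and the defendant's is above $L$. The probability of this event is bounded below uniformly over $f(x)\in[0,1]$.
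\end{proof}

\begin{remark}
The constants deteriorate as $\sigma\to0$, exponentially in $1/\sigma^2$ in our proofs. Some noise is necessary. Let $\sigma=0$, and take one kind of case, no signals, and the all-or-nothing remedy. Let $f$ equal $0$ or $1$ with probability $\delta<\min\{\cmin,1/2\}$ each, and $1/2$ otherwise. A trial reverses the outcome with probability at most $\delta$, so nobody goes to court.
\end{remark}

From now on, $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\sigma$, $\cmin$, $A$, $\kappa$, and $\theta$. By \eqref{eq:error} and (R1), responsive litigation satisfies
\begin{equation}\label{eq:loss}
\E[\ell_t\mid H_t,x_t]\le(1+A)\,v_t(x_t).
\end{equation}

The next lemma shows that each case supplies information in proportion to $v_t(x_t)$, however the parties select on the evidence. The weight $\omega_t$ lets the analysis use only part of this information.

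\begin{lemma}\label{lem:score}
Suppose litigation is responsive. There are $\beta,B>0$, depending only on $\sigma,\kappa,\theta$, with the following property. For any weight $\omega_t\in[0,v_t(x_t)]$ determined by $(H_t,x_t)$, there is a continuous function $\lambda_t:[0,1]\to\R$, determined by $H_{t+1}$, such that for $F=f(x_t)$ and all $z\in[0,1]$,
\begin{align}
\E[\lambda_t(z)-\lambda_t(F)\mid f,H_t,x_t]&\le B\,\omega_t\,(z-F)^2,\label{eq:kl}\\
\E[e^{-(\lambda_t(z)-\lambda_t(F))}\mid f,H_t,x_t]&\le1-\beta\,\omega_t\,(z-F)^2.\label{eq:hel}
\end{align}
\end{lemma}
\begin{proof}
Let $W'$ be an initial segment of $W$ with $\Pr[u_t\in W'\mid H_t,x_t]=\kappa\omega_t$. If $u_t\notin W'$, set $\lambda_t=0$. Otherwise write $w(y)=w_t(u_t,y)$ and set
\[
\lambda_t(z)=-\tfrac12\ln g_z(y_t)\quad\text{if }d_t=1,\qquad
\lambda_t(z)=-\tfrac12\ln\int(1-w)g_z\quad\text{if }d_t=0.
\]
Up to a term free of $z$, this is $-\frac12$ times the log-likelihood of the observation $(d_t,d_ty_t)$ when $f(x_t)=z$.

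Fix $u_t\in W'$. The expectation in \eqref{eq:kl} is then half the Kullback--Leibler divergence between the laws of the observation under $F$ and under $z$. The observation is a randomized function of $y_t$, so by data processing this is at most $(z-F)^2/4\sigma^2$. Averaging over $u_t$ gives \eqref{eq:kl} with $B=\kappa/4\sigma^2$.

For fixed $u_t\in W'$, the expectation in \eqref{eq:hel} is the Hellinger affinity of the same two laws. It is at most $1-\frac12\int w(\sqrt{g_z}-\sqrt{g_F})^2$. Choose $r$ with $\Pr[|\eta|>r]\le\theta/2$. Given $(H_t,x_t)$, the density of $y_t$ is at most $1/2\sigma$, so (R2) implies $\int_{-r}^{1+r}w\ge\theta\sigma$. Delete from $[-r,1+r]$ the points within $\theta\sigma/4$ of $(z+F)/2$. The integral of $w$ over the remaining set is at least $\theta\sigma/2$. On that set, both densities are at least $g_*=b(r)/(\sigma\sqrt{2\pi})$, and
\[
\Big|\ln\frac{g_z(y)}{g_F(y)}\Big|=\frac{|z-F|\cdot|y-(z+F)/2|}{\sigma^2}\ge\frac{\theta|z-F|}{4\sigma}.
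\]
So $(\sqrt{g_z}-\sqrt{g_F})^2\ge g_*\theta^2(z-F)^2/64\sigma^2$ there. Averaging over $u_t$ gives \eqref{eq:hel} with $\beta=\kappa g_*\theta^3/256\sigma$.
\end{proof}

By \eqref{eq:hel}, the negative part of $\lambda_t(z)-\lambda_t(F)$ has expectation at most $1$. This justifies the uses of Fubini's theorem below.

\section{Comparison with Compelled Court Appearances}\label{s:main}

In this section the cases are i.i.d.\ from $P$. A \emph{group} is a measurable set $G\subseteq\calX$ with $P(G)>0$. Let $P_G$ be the law of a case conditioned to lie in $G$. Let $D$ consist of $n$ independent cases from $P_G$ together with their evidence, and let $\hat f_D$ be the posterior mean of $f$ given $D$. The learning curve of the group is
\[
\eps_G(n)=\E\int(\hat f_D-f)^2\,dP_G ,
\]
and we write $\eps=\eps_\calX$.

\begin{theorem}\label{thm:main}
Suppose litigation is responsive and the cases are i.i.d. For every prior, every case distribution $P$, every horizon $T$, and every group $G$,
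\[
\E\sum_{t=1}^T\ell_t\,\one\{x_t\in G\}\le C\,\min_{n\ge0}\big\{\,n+P(G)\,T\,\eps_G(n)\big\}.
\]
\end{theorem}

\begin{remark}
Neither the court nor the parties refer to $G$, $P$, or $T$, and the constant does not depend on $P(G)$. So a rare kind of case is served, up to a constant, as well as it would be by a schedule devoted to it. This is a guarantee in expectation for groups. It is not the per-case guarantee that \citet{HLST22} obtain by compulsion.
\end{remark}

The difficulty is that an uncertain case may depend on precedents from other cases that nobody wants to litigate. The proof shows that this does little harm, since those other cases go unlitigated only when their standards are already accurate. We use the Donsker--Varadhan formula: for probability measures $\rho,Q$ and a function $\Phi$,
\begin{equation}\label{eq:dv}
\E_\rho\Phi\le\KL(\rho\|Q)+\ln\E_Qe^\Phi,
\end{equation}
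with equality, for bounded $\Phi$, when $d\rho/dQ\propto e^\Phi$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $q=P(G)$ and let $\|\cdot\|$ be the norm of $L^2(P_G)$. Put
\[
\delta_t=\E\|m_t-f\|^2=\E\int v_t\,dP_G .
\]
By \eqref{eq:loss}, it suffices to bound $q\sum_t\delta_t$. The case $n=0$ follows from $\delta_t\le\eps_G(0)$. Fix $n\ge1$, and let $\Gamma=e^{1/\sigma^2}$ and $M=4\Gamma n/\beta$. Define the \emph{exposure} of a point $x$ to litigation by
\[
N_t(x)=\min\Big\{M,\;q\sum_{s<t}v_s(x)\Big\}.
\]
We will prove that for every $t$,
\begin{equation}\label{eq:key}
\delta_t\le\Big(8+\frac{2B}\beta\Big)\eps_G(n)+12\,\E\int v_t\,\one\{N_t<M\}\,dP_G .
\end{equation}
For each $x$, the definition of exposure gives $q\sum_tv_t(x)\one\{N_t(x)<M\}\le M+1$. Summing \eqref{eq:key} over $t$ therefore yields $q\sum_t\delta_t\le(8+2B/\beta)\,qT\eps_G(n)+12(M+1)$, which is the theorem.

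To prove \eqref{eq:key}, fix $t$ and write $m=m_t$ and $N=N_t$. We build an estimator of $f$ from $H_t$ and bound its error. The posterior mean $m$ can only do better.

\emph{Step 1: the information in the record.} Let
\[
\omega_s(x)=\one\{x\in G\}\,\frac{N_{s+1}(x)-N_s(x)}q .
\]
This function is determined by $H_s$ and lies between $0$ and $v_s(x)$. Let $\lambda_s$ be given by Lemma~\ref{lem:score} with weight $\omega_s(x_s)$. For measurable $h:\calX\to[0,1]$, put
\begin{align*}
K(h)&=\sum_{s<t}\big[\lambda_s(h(x_s))-\lambda_s(f(x_s))\big],\\
S(h)&=\int(h-f)^2N\,dP_G=\sum_{s<t}\int(h-f)^2\omega_s\,dP .
\end{align*}
The case $x_s$ has law $P$ and is independent of $(f,H_s)$. Averaging \eqref{eq:hel} over $x_s$ and using $1-z\le e^{-z}$ shows that $e^{\beta S(h)-K(h)}$ is the value at time $t$ of a supermartingale that starts at $1$. Together with \eqref{eq:kl} and $N\le M$, this gives, for each fixed $h$,
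\begin{equation}\label{eq:record}
\E[e^{\beta S(h)-K(h)}\mid f]\le1,\qquad\E[K(h)\mid f]\le BM\|h-f\|^2 .
\end{equation}

\emph{Step 2: simulating the planner.} For any measurable $h:\calX\to[0,1]$, let $Q_h$ be the law that $D$ would have if the rule were $h$. The map $D\mapsto\hat f_D$ is always the one computed from $\pi$. Thus $Q_m$ describes what a planner would see if the current law were the truth. Gaussian integration gives
\begin{gather}
2\KL(Q_f\|Q_m)=\frac n{\sigma^2}\|m-f\|^2\le\Gamma n\|m-f\|^2,\label{eq:forward}\\
\ln\E_{Q_m}\frac{dQ_m}{dQ_f}=n\ln\int e^{(m-f)^2/\sigma^2}dP_G\le\Gamma n\|m-f\|^2,\nonumber
\end{gather}
where the last step uses $e^{z/\sigma^2}\le1+\Gamma z$ for $z\in[0,1]$. Apply \eqref{eq:dv} with $Q=Q_m$ and $\Phi=\ln(dQ_m/dQ_f)$. For any distribution $\rho$ over datasets, this gives
\begin{equation}\label{eq:change}
\KL(\rho\|Q_f)=\KL(\rho\|Q_m)+\E_\rho\Phi\le2\KL(\rho\|Q_m)+\Gamma n\|m-f\|^2 .
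\end{equation}

\emph{Step 3: the estimator.} Where exposure falls short of $M$, we make up the shortfall with the current law. Define
\[
U(h)=\int(h-m)^2(M-N)\,dP_G .
\]
The inequality $(a+a')^2\le2a^2+2a'^2$ gives
\begin{equation}\label{eq:triangle}
M\|h-f\|^2\le S(h)+2U(h)+2U(f),\qquad U(h)\le2M\|h-f\|^2+2U(f).
\end{equation}
Let $\rho$ be the distribution over datasets with
\[
\frac{d\rho}{dQ_m}(D)\propto\exp\Big(-\tfrac12K(\hat f_D)-\beta U(\hat f_D)\Big).
\]
The terms of $K$ that involve $f$ do not depend on $D$ and cancel in the normalization. So $\rho$ is determined by $H_t$. It follows that
\begin{equation}\label{eq:bayes}
\delta_t\le\E\,\E_{D\sim\rho}\|\hat f_D-f\|^2 .
\end{equation}
By \eqref{eq:dv}, $\rho$ minimizes $\E_\rho[K+2\beta U]+2\KL(\rho\|Q_m)$ over all distributions. Here and below, $K$, $S$, and $U$ without an argument are evaluated at $\hat f_D$.

\emph{Step 4: its error.} Let $Z=\E_{D\sim Q_f}e^{\beta S-K}$. Since $Q_f$ depends only on $f$, \eqref{eq:record} gives $\E Z\le1$ and $\E\,\E_{Q_f}K\le BM\eps_G(n)$. For every realization of $(f,H_t)$,
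\begin{align*}
\beta M\,\E_\rho\|\hat f_D-f\|^2
&\le\E_\rho[\beta S+2\beta U]+2\beta U(f)\\
&\le\E_\rho[K+2\beta U]+\KL(\rho\|Q_f)+\ln Z+2\beta U(f)\\
&\le\E_\rho[K+2\beta U]+2\KL(\rho\|Q_m)+\Gamma n\|m-f\|^2+\ln Z+2\beta U(f)\\
&\le\E_{Q_f}[K+2\beta U]+2\KL(Q_f\|Q_m)+\Gamma n\|m-f\|^2+\ln Z+2\beta U(f)\\
&\le\E_{Q_f}\big[K+4\beta M\|\hat f_D-f\|^2\big]+2\Gamma n\|m-f\|^2+(Z-1)+6\beta U(f).
\end{align*}
The five lines use, in order, \eqref{eq:triangle}, \eqref{eq:dv}, \eqref{eq:change}, the minimizing property of $\rho$, and \eqref{eq:forward} with \eqref{eq:triangle}. Taking expectations and using \eqref{eq:bayes},
\[
\beta M\delta_t\le(B+4\beta)M\eps_G(n)+2\Gamma n\,\delta_t+6\beta\,\E\,U(f).
\]
By the choice of $M$, the middle term on the right is half of the left side. Since $N$ is determined by $H_t$,
\[
\E\,U(f)=\E\int v_t\,(M-N)\,dP_G\le M\,\E\int v_t\,\one\{N<M\}\,dP_G .
\]
Rearranging gives \eqref{eq:key}.
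\end{proof}

\begin{corollary}\label{cor:schedule}
Suppose litigation is responsive and the cases are i.i.d. Then $R_T\le C\,R_T^\Pi$ for every schedule $\Pi$, including one that is tuned to $\pi$, $P$, and $T$.
\end{corollary}
\begin{proof}
Condition on the schedule, and suppose it has $n$ trials. Each of the $T-n$ settled cases is decided from at most $n$ random observations, so it has expected squared error at least $\eps(n)$. Since $\eps(n)\le1/4$, the expected total loss is at least
\[
\cmin n+(T-n)\eps(n)\ge\tfrac34\cmin\,(n+T\eps(n)).
\]
Now apply Theorem~\ref{thm:main} with $G=\calX$.
\end{proof}

For linear rules, even a planner who inspects the cases and adapts to the evidence has no better worst-case rate.

\begin{corollary}\label{cor:linear}
Suppose litigation is responsive, the cases are i.i.d., and the prior is supported on a $k$-dimensional linear space of functions. Then $R_T=O(\sqrt{k/T})$. For each $k\le T$ there is such an instance on which every compelling algorithm has regret $\Omega(\sqrt{k/T})$.
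\end{corollary}
\begin{proof}
We bound $\eps(n)$ by the leave-one-out argument of \citet{FW02}. Given $n+1$ cases, the vector $(f(x_i))_{i\le n+1}$ lies in a known subspace of dimension at most $k$. Let $V$ be the orthogonal projection onto it and put $a=V_{n+1,n+1}$. Predict $f(x_{n+1})$ by $\sum_{i\le n}V_{n+1,i}\,y_i$. The bias is at most $a$ in absolute value, and the variance is at most $\sigma^2a$. By exchangeability, $\E a\le k/(n+1)$. So $\eps(n)\le(1+\sigma^2)k/(n+1)$, and we take $n=\lfloor\sqrt{kT}\rfloor$ in Theorem~\ref{thm:main}.

The lower bound is a standard argument. Let $P$ be uniform on $\{1,\dots,k\}$. Let the values $f(i)$ be independent and uniform on $\{0,\delta\}$, with $\delta^2=\sqrt{k/T}$. Suppose the algorithm holds $n$ trials in expectation, and let $v'_t$ be its posterior variance for $f(x_t)$ before it decides on $d_t$. Each trial yields mutual information at most $\delta^2/8\sigma^2$. So the sum over $i$ of the information about $f(i)$ is at most $n\delta^2/8\sigma^2$ at all times. Pinsker's inequality gives
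\[
\E v'_t\ge\delta^2\Big(\frac14-\frac{n\delta^2}{16\sigma^2k}\Big).
\]
Thus either $n\ge2\sigma^2\sqrt{kT}$ or $\sum_t\E v'_t\ge\sqrt{kT}/8$. Since $v'_t\le1/4$, the total loss is at least
\begin{equation}\label{eq:planner}
\cmin n+\sum_t\E[(1-d_t)v'_t]\ge\tfrac34\cmin\Big(n+\sum_t\E v'_t\Big),
\end{equation}
which is $\Omega(\sqrt{kT})$ in both cases.
\end{proof}

\section{Arbitrary Sequences of Cases}\label{s:arbitrary}

In this section $x_1,\dots,x_T$ is any fixed sequence, and we write $F_t=f(x_t)$. The features may include the date, so the preferred standard may change over time. We bound the loss by the amount of information needed to describe the standards approximately.

\begin{theorem}\label{thm:arbitrary}
Suppose litigation is responsive and the sequence of cases is fixed. Let $h\in[0,1]^T$ be any random vector defined jointly with $f$. Let $I$ be the mutual information between $f$ and $h$, and let $E=\E\sum_t(h_t-F_t)^2$. Then
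\[
\E\sum_{t=1}^T\ell_t\le C\big(E+\sqrt{TI}\,\big).
\]
\end{theorem}
\begin{proof}
Assume $I<\infty$. Let $Q$ be the law of $h$ and $Q^f$ its conditional law given $f$, so that $I=\E\KL(Q^f\|Q)$. Write $v_t=v_t(x_t)$. Fix $p>0$ and apply Lemma~\ref{lem:score} with $\omega_t=p\,\one\{v_t>p\}$. Define
\[
Z_t=\E_{h\sim Q}\exp\Big(-\sum_{s<t}[\lambda_s(h_s)-\lambda_s(F_s)]\Big).
\]
Let $\rho_t$ be the probability measure with $d\rho_t/dQ\propto\exp(-\sum_{s<t}\lambda_s(h_s))$. It is determined by $H_t$. By Jensen's inequality and \eqref{eq:hel},
\[
\E[\ln(Z_{t+1}/Z_t)\mid f,H_t]\le-\beta\omega_t\,\E_{h\sim\rho_t}(h_t-F_t)^2 .
\]
Given $H_t$, every estimate of $F_t$ has mean squared error at least $v_t$. Summing over $t$, and then using \eqref{eq:dv} with $\rho=Q^f$ and \eqref{eq:kl}, we get
\[
\beta p\sum_t\E[v_t\one\{v_t>p\}]\le-\E\ln Z_{T+1}\le I+BpE .
\]
Hence $\sum_t\E v_t\le pT+I/(\beta p)+BE/\beta$. Optimize over $p$ and apply \eqref{eq:loss}.
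\end{proof}

\begin{corollary}\label{cor:arbitrary}
Suppose litigation is responsive and the sequence of cases is fixed. For every prior:
\begin{enumerate}[(a)]
\item $R_T\le C\,R_T^\Pi$ for every schedule $\Pi$ that compels each case independently with one fixed probability;
\item $R_T\le C\sqrt{R_T^\Pi}$ for every intervention $\Pi$;
\item for $T\ge2$ and $k\ge1$, $R_T=O(\sqrt{k\ln T/T})$ if the prior is supported on a $k$-dimensional linear space, or on rules for which $F_t$ changes at most $k$ times.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $p$ be the probability. Let $h_t$ and $v'_t$ be the posterior mean and variance of $F_t$ just before case $t$ under this schedule, so that $E=\sum_t\E v'_t$. A trial of case $t$ yields information at most $v'_t/2\sigma^2$, so the chain rule gives $I\le pE/2\sigma^2$. Theorem~\ref{thm:arbitrary} bounds the total loss by $O(E+\sqrt{pTE})=O(E+pT)$. As in \eqref{eq:planner}, the schedule loses at least $\frac34\cmin(pT+E)$.

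(b) Take $p=1$ above, so that $E=\sum_t\E\Var(F_t\mid y_1,\dots,y_{t-1})\le T/4$. The total loss is then $O(\sqrt{TE})$. Any intervention has total squared error at least $\sum_t\E\Var(F_t\mid y_1,\dots,y_t)$. By Lemma~\ref{lem:move}(iii), this is at least $\gamma E$.

(c) In both cases, the set of possible vectors $(F_t)_t$ has a Euclidean $1$-net of size $T^{O(k)}$. Let $h$ be a nearest point of the net. Then $E\le1$ and $I=O(k\ln T)$.
\end{proof}

Part (b) also holds for i.i.d.\ cases, by conditioning on the sequence and applying Jensen's inequality. The next theorem shows that the exponent in (b) is best possible. In particular, no constant factor holds against planners who choose test cases from an arbitrary sequence.

\begin{theorem}\label{thm:test}
Suppose appearance is optional, $J>2\cmax$, and there are no signals. For every large $T$ there are a prior and a sequence of cases for which $R_T=\Omega(1/(\sqrt T\ln T))$, while some compelling algorithm has regret $O(\ln T/T)$.
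\end{theorem}
\begin{proof}
Let $k=\lceil8\sigma^2\ln T\rceil$. Put $a_t=1$ for $t\le k$ and $a_t=T^{-1/4}$ for $t>k$. The prior is uniform on two rules, one with $F_t=0$ for all $t$ and one with $F_t=a_t$ for all $t$. Compelling the first $k$ cases identifies the rule except with probability $e^{-k/8\sigma^2}\le1/T$. So this algorithm has total loss at most $2k+1$.

Under optional appearance, let $p_t$ be the posterior probability of the second rule, and put $Y_t=1/(p_t(1-p_t))$. Then $v_t(x_t)=a_t^2/Y_t$. A settlement leaves $Y_t$ unchanged. A trial multiplies it by $\bar g(y_t)^2/(g_0(y_t)g_{a_t}(y_t))$, where $\bar g=(1-p_t)g_0+p_tg_{a_t}$ is the density of $y_t$. By convexity of the cube, the mean of this factor is
\[
\int\frac{\bar g^3}{g_0\,g_{a_t}}\le(1-p_t)\int\frac{g_0^2}{g_{a_t}}+p_t\int\frac{g_{a_t}^2}{g_0}=e^{a_t^2/\sigma^2}\le1+\Gamma a_t^2,
\]
where $\Gamma=e^{1/\sigma^2}$. By (R1), a trial has probability at most $Aa_t^2/Y_t$. So $\E Y_{t+1}\le\E Y_t+A\Gamma a_t^4$, and hence $\E Y_t\le4+A\Gamma(k+1)$ for all $t\le T$. Jensen's inequality and \eqref{eq:error} show that each case $t>k$ has expected loss at least $\gamma T^{-1/2}/(4+A\Gamma(k+1))$.
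\end{proof}

\section{Accuracy Guarantee for Every Rule}\label{s:every}

The bounds so far average over the prior, whereas those of \citet{HLST22} hold for each true rule. In this section we show that a suitable prior gives a bound of the second kind. For a class $\calF$ and a distribution $P$, let $\eps^*(n)$ be the minimax mean squared error in $L^2(P)$ for estimating a member of $\calF$ from trials of $n$ random cases.

\begin{theorem}\label{thm:every}
Suppose the remedy is all-or-nothing, appearance is optional with a constant cost $c<1/2$, there are no signals, and conduct is uniform on $[0,1]$. Let the cases be i.i.d.\ from $P$, and let $\calF$ be a class of measurable rules that is compact in the supremum norm. For each $T$ there is a prior on $\calF$ such that, when the court and the parties use it, every true rule $f\in\calF$ has expected total loss at most
\[
C\,\min_{n\ge0}\{n+T\eps^*(n)\}.
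\]
The prior may depend on $T$, $P$, $\sigma$, and $c$.
\end{theorem}
\begin{proof}
We use the minimax inequality of \citet{Fan72}. Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\Psi:\mathcal K\times\mathcal K\to\R$ be lower semicontinuous in its first argument and quasi-concave in its second. Then some $\pi\in\mathcal K$ satisfies $\sup_\rho\Psi(\pi,\rho)\le\sup_\rho\Psi(\rho,\rho)$.

Let $\mathcal K$ be the set of priors on $\calF$ with the weak topology. Let $\Psi(\pi,\rho)$ be the expected total loss when the court and the parties use $\pi$ and the true rule is drawn from $\rho$. This is affine in $\rho$. A Bayes risk is at most the minimax risk, so Theorems~\ref{thm:jump} and~\ref{thm:main} bound $\Psi(\rho,\rho)$ by the stated quantity. It remains to show that $\Psi$ is continuous in $\pi$. The theorem then follows by letting $\rho$ range over point masses.

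Let $y^-$ and $y^+$ be the $c$- and $(1-c)$-quantiles of the predictive law of the evidence in the current case. Since $\mu$ is increasing, the case goes to court exactly when $u$ lies between $\min\{m,\mu(y^-)\}$ and $\max\{m,\mu(y^+)\}$, except possibly at the endpoints. The Gaussian likelihood is positive, bounded, and continuous on $\calF$. So for any fixed finite dataset, the posterior, the standard, and these endpoints are continuous in $\pi$.

Let $\pi_i\to\pi$, and fix the true rule, the cases, and the evidence. Only finitely many datasets can arise. So for almost every $(u_1,\dots,u_T)$, no $u_t$ equals an endpoint computed from $\pi$ and one of these datasets. By induction on $t$, the same cases go to court under $\pi_i$ and $\pi$ for all large $i$, and the total losses converge. They are at most $2T$, so their expectations converge too.
\end{proof}

\section{Conclusion}

In the Bayesian model studied here, whether the common law learns by itself depends on the remedy. When the remedy is continuous, the stakes of a trial vanish before the error does. When it jumps by more than twice the cost of going to court, the parties bring cases at a rate proportional to the remaining error. For i.i.d.\ cases and any prior, that rate is within a constant factor of the best schedule of compulsion. A large jump thus does the work of a litigation subsidy, and smoothing a remedy can remove the incentive that produces precedent.

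Several questions remain. Corollary~\ref{cor:schedule} does not cover planners who adapt the number of trials to the evidence, and we do not know whether the constant factor extends to them. Our constants are large when the noise is small, and our optimality claims are for squared error, not for the number of wrong verdicts. We have also assumed that parties know nothing about the rule beyond the evidence in their own case, and that courts account for settlements. It would be valuable to know how much of the guarantee survives without these assumptions.

\end{document}
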